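\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Monotone Maintenance Policies from Independent Inspection Records:\\
A State-Free Square-Root Rate and the Price of Rectangularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning for a deteriorating system from $n$ independently observed transitions. Rewards are known, values are normalized to $[0,1]$, there are $A$ actions, and the effective horizon is $H$. Suppose that the system satisfies the classical conditions for a monotone optimal policy (increasing failure rate, monotone rewards and superadditivity), and that the sampling distribution covers such a policy with concentrability coefficient $C$. We construct a monotone policy and a finite-sample lower bound on its value. This bound is within $\tilde O(\sqrt{ACH/n})+\tilde O(A^4CH^5/n)$ of the optimum, whatever the number of states. The leading term is minimax optimal up to logarithms. The upper bound also holds for the remanufacturing model of Zhu, Xiang, Zhao and Shi with finitely many lives and increasing failure rate, with the number of lives in place of $A$. In contrast, on some instances of that model, every rectangular ambiguity set that is a valid confidence region gives a policy that loses order $n^{-1/3}$ with constant probability. Our method assembles synthetic histories from the records, replacing each missing condition by the nearest worse one. The main step shows that these replacements do not cascade.
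\end{abstract}

\section{Introduction}

Deciding when to remanufacture or replace a product requires a model of its deterioration, and the data for such a model are usually scarce. Sensors distinguish a great many conditions, most of which appear in the records once or never. A planner needs both a good policy and a reliable statement of what it will earn.

Zhu, Xiang, Zhao and Shi \cite{zhu} approach this problem with a robust Markov decision process (MDP). They place an ambiguity set around each estimated row of the transition matrix and let an adversary choose the rows separately, an assumption known as rectangularity. Under increasing failure rate (IFR) conditions, they prove that the robust policy is of control-limit type. They then study its out-of-sample reward and the reliability of its guarantee by experiment. Each row needs its own data, and their case study groups the conditions into seven states.

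Two questions follow. Do the assumptions that simplify the optimal policy also reduce the data needed to find and certify it? If they do, can a rectangular ambiguity set realize the saving?

Without structure, the optimal error is of order $\sqrt{|\cS|CH/n}$ up to logarithms, where $|\cS|$ is the number of states \cite{lishi}. Rectangular sets attain this rate for large samples \cite{wang}. Under IFR, one can remove $|\cS|$ by pooling neighboring conditions, but estimating the rows in this way leads to the $n^{-1/3}$ rate of isotonic regression. We show that the decision problem is strictly easier than estimating the rows, and that rectangular confidence regions cannot exploit the difference. Our contributions are as follows.

\begin{itemize}
\item \emph{A square-root rate for any number of states.} Under the classical conditions for monotone optimal policies, and with independent records, we give a performance guarantee that is valid for every sampling design. When an optimal monotone policy is covered, the guarantee is within $\tilde O(\sqrt{ACH/n})$ of the optimum, up to a term of order $1/n$. The same result covers remanufacturing with finitely many lives (Theorems \ref{thm:design} and \ref{thm:rate}).
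\item \emph{A matching lower bound.} No method improves the leading term by more than logarithmic factors (Theorem \ref{thm:minimax}). For large $n$, the number of actions therefore takes the place of the number of states in the minimax rate.
\item \emph{The price of rectangularity.} There are remanufacturing instances on which every rectangular confidence region, however it is built, scraps a product that should be remanufactured with constant probability. The loss is of order $n^{-1/3}$ (Theorem \ref{thm:rect}). In the worst case, accuracy $\epsilon$ thus requires order $\epsilon^{-3}$ records with such regions, while $\tilde O(\epsilon^{-2})$ suffice without them.
\end{itemize}

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} gives the models and the construction. Section \ref{sec:results} states the results, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

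\section{Literature Review}\label{sec:lit}

\subsection{Remanufacturing and Maintenance Planning}

Control-limit replacement under IFR deterioration goes back to Derman \cite{derman}. Conditions for monotone policies with several actions are given by Serfozo \cite{serfozo} and Puterman \cite{puterman}, and \cite{zhu} extends the control-limit structure to robust remanufacturing. Jiang and Powell \cite{jiang} use monotonicity to accelerate approximate dynamic programming. Moradi et al.\ \cite{moradi} analyze data-driven replacement for a parametric degradation process. For a single decision with isotonic mean rewards, Chatterjee and Sen \cite{chatterjee} obtain minimax regret of order $T^{2/3}$ in $T$ rounds, which corresponds to the cube-root rate. Our setting is nonparametric, and decisions affect future states.

\subsection{Sequential Decision-Making with Parameter Uncertainty}

Rectangular robust MDPs were developed in \cite{iyengar,nilim,wiesemann}, and rectangularity is essentially necessary for dynamic programming in general \cite{grand}. Its conservatism is well recognized \cite{petrik}. Li, Kuhn and Sutter \cite{likuhn} show that a non-rectangular set is optimal in a large-deviations sense for a fixed state space. Theorem \ref{thm:rect} shows that, on ordered state spaces of unrestricted size, rectangularity changes the exponent of the rate.

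Our data model and coverage coefficient are standard in offline reinforcement learning \cite{rashidinejad,lishi}. For large state spaces, existing methods control a mean-square Bellman error over a class of value functions \cite{xie}, or model the ratio between the target and sampling distributions \cite{zhan,kallus}. For monotone functions, the first approach inherits the cube-root rate of regression. The second needs structure in the ratio, which here is only bounded.

The idea of assembling artificial trajectories from transitions, each used once, is due to Fonteneau et al.\ \cite{fonteneau}, who assume Lipschitz dynamics and policies. Mandel et al.\ \cite{mandel} use it with exact state matches. For a single decision, matching on a scalar covariate is known to attain the square-root rate \cite{abadie}. Our matching rule is the parking, or linear probing, rule of Konheim and Weiss \cite{konheim}. Inequality \eqref{eq:var} below has the form introduced by Lasota and Yorke \cite{lasota}. The new step is Lemma \ref{lem:stab}, which controls the rule when each match determines the next request and only the true system is known to be covered by the data.

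\section{Robust Remanufacturing Planning Problem}\label{sec:model}

The states are $\cS=\{0,\dots,S\}$ and the actions are $0,\dots,A-1$. The rewards $r(s,a)\in[0,1]$, the initial distribution $\rho$ and the discount factor $\beta\in(0,1)$ are known. The transition probabilities $p(s'|s,a)$ are unknown. Put $H=1/(1-\beta)$. A stationary policy $\pi$ has transition matrix $p^\pi$ and reward vector $r^\pi$. Its discounted state distribution and its value are
\[
d^\pi=(1-\beta)\sum_{t\ge0}\beta^t\rho\,(p^\pi)^t,\qquad J(\pi)=d^\pi\cdot r^\pi .
\]
Let $J^*$ be the optimal value, and let $\bar F(y|s,a)=\sum_{s'>y}p(s'|s,a)$.

We treat two alternative models. In the first, larger states are worse and larger actions are stronger interventions.

\begin{assumption}[Monotone model]\label{as:mono}
\mbox{}
\begin{itemize}
\item[(a)] For all $a$ and $y$, $r(s,a)$ is non-increasing in $s$, and $\bar F(y|s,a)$ is non-decreasing in $s$ (IFR).
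\item[(b)] For all $s<S$ and $y$, $r(s+1,a)-r(s,a)$ is non-decreasing in $a$, and $\bar F(y|s+1,a)-\bar F(y|s,a)$ is non-increasing in $a$.
\end{itemize}
\end{assumption}

Under these conditions, some optimal stationary policy is non-decreasing in $s$ \cite[Sections 4.7 and 6.11]{puterman}. The second model is that of \cite{zhu} with finitely many lives and rewards rescaled to $[0,1]$.

\begin{assumption}[Remanufacturing model]\label{as:reman}
A state $(s,k)$ consists of a condition $s$ and the number $k\in\{0,\dots,K-1\}$ of completed remanufacturings. Waiting earns a reward that is non-increasing in $s$, and moves $s$ by an IFR matrix that depends on $k$. Remanufacturing, available when $k<K-1$, leads to $(0,k+1)$. Scrapping leads to an absorbing state. The rewards of these two interventions do not depend on $s$. The product starts at $(0,0)$.
\end{assumption}

We order these states life by life, by condition within each life, and put the absorbing state last. A control-limit policy waits below a limit in each life and takes one fixed intervention from that limit on. Deterioration need not be irreversible.

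Both models enter the analysis through a single property. For $f:\cS\to\mathbb R$, set $f(S+1)=0$ and write
\[
\|f\|=\sum_{s=0}^{S}|f(s)-f(s+1)|,\qquad |f|_\infty=\max_s|f(s)| .
\]

\begin{definition}
Let $\gamma\ge1$. A class $\Pi$ of deterministic stationary policies is \emph{$(q,\gamma)$-regular} if every $\pi\in\Pi$ is constant on each part of some partition of $\cS$ into at most $q$ intervals, and satisfies
\begin{equation}\label{eq:var}
\|r^\pi\|\le\gamma,\qquad \|p^\pi f\|\le\|f\|+\gamma|f|_\infty\quad\text{for all }f .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:reg}
Under Assumption \ref{as:mono}, the non-decreasing policies form an $(A,2A)$-regular class. Under Assumption \ref{as:reman}, the control-limit policies form a $(2K+1,4K+2)$-regular class. Each class contains an optimal policy.
\end{proposition}
\begin{proof} See Appendix A.1. \end{proof}

The data are $n$ \emph{records} $(s_i,a_i,s_i')$. The pairs $(s_i,a_i)$ form the \emph{design}. Given the design, the outcomes $s_i'$ are independent with laws $p(\cdot|s_i,a_i)$. For example, each record may consist of two consecutive inspections of a different unit.

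\subsection{Construction of the Ambiguity Set}

Fix a $(q,\gamma)$-regular class $\Pi$ and a level $\alpha\in(0,1)$. Put
\[
\Lambda=(q+5)\log\big(A(n+1)\big)+\log(1/\alpha),\qquad \kappa=5H\Lambda^2 .
\]
Independently draw $n$ initial states from $\rho$ and $n$ lengths $T_j$ with $\Pr(T_j>t)=\beta^t$ for $t\ge0$. The same draws are used for all policies.

\medskip\noindent\textbf{Replay.} For $\pi\in\Pi$, let $D_\pi=\{i:a_i=\pi(s_i)\}$ and mark all these records unused. Carry out \emph{runs} $j=1,\dots,n$ in turn. Run $j$ starts at the $j$th initial state and repeats the following step $T_j$ times.
\begin{quote}
Make a \emph{request} at the current state $s$. Among the unused $i\in D_\pi$ with $s_i\ge s$, take the one with the smallest $s_i$, breaking ties by index. Mark it used and move to $s_i'$. If there is no such record, abandon the run.
\end{quote}
A used record stays used in later runs. Let $Z_j=0$ if run $j$ is abandoned. Otherwise let $Z_j=r(s_i,a_i)$ for its last record $i$.

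\medskip\noindent\textbf{Guarantee.} Let $o_j(s)$ count the requests of run $j$ that are made at a state $\le s$ and are not served by a record with $s_i\le s$. The largest \emph{overflow} after $m$ runs is $O_m=\max_s\sum_{j\le m}o_j(s)$. Define
\begin{equation}\label{eq:L}
L(\pi)=\max_{1\le m\le n}\bigg(\frac1m\sum_{j=1}^mZ_j-\sqrt{\frac{\Lambda}{2m}}-\frac{\gamma H(2O_m+\kappa)}{m}\bigg)_+,
\qquad \hat\pi\in\arg\max_{\pi\in\Pi}L(\pi).
\end{equation}

The associated ambiguity set $\cU$ consists of all kernels under which $J(\pi)\ge L(\pi)$ for every $\pi\in\Pi$. It constrains the rows jointly. The worst-case value of $\hat\pi$ over $\cU$ is at least $L(\hat\pi)$, so we never need to solve a non-rectangular inner problem.

\section{Performance of the Robust Policy}\label{sec:results}

\subsection{Planning with the Replay-Based Ambiguity Set}

For an interval $I\subseteq\cS$, let $N_\pi(I)$ be the number of $i\in D_\pi$ with $s_i\in I$. In $m$ runs of the true system, the expected number of visits to $I$ is $mHd^\pi(I)$. We say that the design \emph{supports $m$ runs of $\pi$} if
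\begin{equation}\label{eq:support}
mHd^\pi(I)\le\tfrac12N_\pi(I)+\Lambda\quad\text{for every interval }I .
\end{equation}
This can hold even if no record starts at a state that $\pi$ ever visits.

\begin{theorem}\label{thm:design}
Let $\Pi$ be $(q,\gamma)$-regular, and fix any design. With probability at least $1-3\alpha/4$, the following hold simultaneously for all $\pi\in\Pi$.
\begin{itemize}
\item[(a)] $L(\pi)\le J(\pi)$. In particular, $\cU$ contains the true kernel.
\item[(b)] If $1\le m\le n$ and the design supports $m$ runs of $\pi$, then
\[
J(\pi)-L(\pi)\le\sqrt{\frac{2\Lambda}{m}}+\frac{265\,\gamma^2H^4\Lambda^2}{m}.
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix A.2. \end{proof}

Part (a) gives a prescribed reliability at every sample size. The first term in part (b) is what Hoeffding's inequality would give if $m$ real units had been operated under $\pi$. Matching to neighboring states contributes only the second term.

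Now let the design be an independent sample from a distribution $\nu$. A policy $\pi$ is \emph{$C$-covered} if $d^\pi(s)\le C\nu(s,\pi(s))$ for all $s$. The method uses neither $\nu$ nor $C$.

\begin{theorem}\label{thm:rate}
Let $\Pi$ be $(q,\gamma)$-regular, and let $\pi^\circ\in\Pi$ be $C$-covered. With probability at least $1-\alpha$,
\[
J(\hat\pi)\ \ge\ L(\hat\pi)\ \ge\ J(\pi^\circ)-4\sqrt{\frac{CH\Lambda}{n}}-\frac{2120\,\gamma^2CH^5\Lambda^2}{n}.
\]
In particular, if Assumption \ref{as:mono} holds and a non-decreasing optimal policy is $C$-covered, then
\[
J^*-L(\hat\pi)=\tilde O\bigg(\sqrt{\frac{ACH}{n}}+\frac{A^4CH^5}{n}\bigg),
\]
where $\tilde O$ hides logarithms of $A$, $n$ and $1/\alpha$ only. If Assumption \ref{as:reman} holds and an optimal control-limit policy is $C$-covered, the same bound holds with $K$ in place of $A$.
\end{theorem}
\begin{proof} See Appendix A.3. \end{proof}

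\begin{theorem}\label{thm:minimax}
Let $A\ge2$, $\beta\ge1/2$, $C\ge6$ and $n\ge CHA^3$. There is a finite family of models satisfying Assumption \ref{as:mono}, with common $r$, $\rho$ and $\nu$, in each of which a non-decreasing optimal policy is $C$-covered, and with the following property. Every method that returns a stationary, possibly randomized, policy has expected loss at least $10^{-4}\sqrt{ACH/n}$ in some model of the family.
\end{theorem}
\begin{proof} See Appendix A.4. \end{proof}

Thus, up to logarithms, the minimax loss under Assumption \ref{as:mono} is $\sqrt{ACH/n}$ once $n$ exceeds order $CA^7H^9$. We have not optimized this threshold.

\subsubsection{Solution Methodology}

The replay depends on $\pi$ only through $D_\pi$, and there are at most $(A(n+1))^q$ such sets. For the classes in Proposition \ref{prop:reg}, it suffices to place the limits at observed states or at the ends of the range. Each replay takes time polynomial in $n$, so the method is polynomial for fixed $q$.

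Under Assumption \ref{as:reman}, the exponential dependence on $K$ can be avoided by treating one life at a time, at the cost of adding the errors. Define the life-$k$ problem by keeping only life $k$ and letting remanufacturing lead to a second absorbing state with reward $\lambda$. Its control-limit policies are $(4,8)$-regular by the proof of Proposition \ref{prop:reg}. Its data are the records of life $k$ and $n$ artificial self-transitions at each absorbing state.

For $k=K-1,\dots,0$, apply \eqref{eq:L} at level $\alpha/K$ with fresh random draws and with $\lambda=L_{k+1}$, where $L_K=0$. Call the resulting guarantee $L_k$. Theorem \ref{thm:design} applies because $L_{k+1}$ depends only on later lives. The value of any policy in the life-$k$ problem is non-decreasing and $\beta$-Lipschitz in $\lambda$. By backward induction, with probability at least $1-\alpha$ the combined policy earns at least $L_0$, and $J^*-L_0\le\sum_k\beta^k\epsilon_k$. Here $\epsilon_k$ is the bound of Theorem \ref{thm:design}(b) in the life-$k$ problem, applied to the part of an optimal policy that governs life $k$. This takes $O(Kn)$ replays.

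\subsection{Planning with Rectangular Ambiguity Sets}

Consider the remanufacturing model. Let $\mathcal P$ be the class of waiting kernels that have all the properties used in \cite{zhu}: they are upper triangular, IFR, and stochastically worse in later lives.

A \emph{rectangular procedure} maps the data to nonempty sets $\cU_{sk}$ of transition rows. It has level $\alpha$ if, for the given $\nu$ and every kernel in $\mathcal P$, all true rows lie in their sets with probability at least $1-\alpha$. Its policy is greedy for the robust Bellman equation, in which waiting at $(s,k)$ is evaluated by an infimum over $\cU_{sk}$. The sets may have any shape and may pool data across states.

\begin{theorem}\label{thm:rect}
For every $n$ there is a remanufacturing instance with $K=2$, $\beta=1/2$, $O(n^{1/3})$ conditions, a true kernel in $\mathcal P$ and a $1$-covered optimal control-limit policy, for which the following holds. For every rectangular procedure of level $\alpha\le1/8$, with probability at least $3/8$, the robust policy never remanufactures, and both its true value and its worst-case value are at most $J^*-2^{-15}n^{-1/3}$.
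\end{theorem}
\begin{proof} See Appendix A.5. \end{proof}

On the same instances, Theorem \ref{thm:rate} gives a loss of $O(\sqrt{\log n/n})$ for fixed $\alpha$. The gap has a simple source. The data cannot exclude a slightly higher failure probability in any one condition, although they do exclude it in half of the conditions at once. A rectangular set that admits each single change must admit their combination.

\subsection{Sensitivity to the Structural Assumption}

Theorem \ref{thm:design} certifies each covered policy in $\Pi$. IFR alone is not enough for this.

\begin{proposition}\label{prop:ifr}
For every $n\ge2$ there are a family of two-action models satisfying Assumption \ref{as:mono}(a), with $H=O(\log n)$, and a policy $\pi$ with $O(\log n)$ intervals that is $4$-covered throughout the family, such that the following holds. Any statistic $L$ with $\Pr(L\le J(\pi))\ge7/8$ in every model satisfies $J(\pi)-L\ge1/(4H)$ with probability at least $3/4$ in some model.
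\end{proposition}
\begin{proof} See Appendix A.6. \end{proof}

Assumption \ref{as:mono}(b) is traditionally imposed to make the optimal policy monotone. It also has a statistical role, because it prevents changes of action from magnifying small differences in condition exponentially.

\section{Conclusion and Future Work}\label{sec:conc}

With independent records that cover an optimal policy, the classical conditions for monotone policies allow planning and certification at a square-root rate that does not depend on the number of states. Rectangular confidence regions cannot attain this rate, even for remanufacturing with two lives.

These are statements about rates. The constants are large, and we make no claim about numerical performance on small data sets. Theorem \ref{thm:rect} concerns confidence regions, so it does not cover rectangular sets whose size is tuned without a coverage requirement. Several problems remain open: reducing the $1/n$ term, allowing dependent records from a single long history, and optimizing in time polynomial in $A$.

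\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

For a signed measure $\mu$ on $\cS$, write $\mu[0,s]=\sum_{t\le s}\mu(t)$. Summation by parts gives
\begin{equation}\label{eq:parts}
\mu\cdot f=\sum_{s=0}^S\mu[0,s]\,\big(f(s)-f(s+1)\big).
\end{equation}

\subsection*{A.1 Proof of Proposition \ref{prop:reg}}

Let $q=A$ in the first model and $q=2K+1$ in the second. In the second model, the intervals are the waiting and intervention ranges of each life, together with the absorbing state.

The function $r^\pi$ is monotone on each interval, so the terms of $\|r^\pi\|$ inside intervals sum to at most $q$. There are at most $q$ other terms, including $s=S$, and each is at most 1. Hence $\|r^\pi\|\le2q$. The corresponding boundary terms of $\|p^\pi f\|$ sum to at most $2q|f|_\infty$. It remains to bound the terms of $\|p^\pi f\|$ inside intervals by $\|f\|$.

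Under Assumption \ref{as:mono}, if $\pi(s)=\pi(s+1)=a$, then
\[
|p^\pi f(s+1)-p^\pi f(s)|\le\sum_{y<S}|f(y+1)-f(y)|\,\big[\bar F(y|s+1,a)-\bar F(y|s,a)\big].
\]
By part (b) of the assumption, the bracket is at most its value at $a=0$. For each $y$, these values are nonnegative and their sum over $s$ is at most 1. This gives the bound.

Under Assumption \ref{as:reman}, the same calculation bounds the terms in the waiting range of life $k$ by the variation of $f$ within life $k$. These variations sum to at most $\|f\|$. On the other intervals, $p^\pi f$ is constant.

Optimality in the first model is the cited result of \cite{puterman}. In the second, value iteration preserves monotonicity in the condition. The value of waiting is therefore non-increasing in $s$, while the values of the two interventions are constant in $s$. Hence a control-limit policy is optimal. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:design}}

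The difficulty is feedback. A displaced request produces an outcome from the wrong row, which may overload another part of the data and cause further displacements. The following deterministic lemma controls this effect. Its proof shows that, up to a small error, matching only reparametrizes the cumulative discrepancy monotonically.

\begin{lemma}\label{lem:stab}
Let $p$ be a stochastic matrix with $\|pf\|\le\|f\|+\gamma|f|_\infty$ for all $f$, where $\gamma\ge1$. Let $\xi,\eta$ be signed measures with $\xi=\beta\eta p$. Put $X(s)=\xi[0,s]$, $Y(s)=\eta[0,s]$ and $X(-1)=Y(-1)=0$. Suppose that, for some $B\subseteq\cS$,
\begin{itemize}
\item[(i)] $Y(s)\le X(s)$ for all $s$;
\item[(ii)] $X(s)-Y(s)\le\kappa$ for $s\notin B$;
\item[(iii)] $Y(s)\ge Y(t)-\kappa$ whenever $-1\le t<s$ and $\{t+1,\dots,s\}\subseteq B$.
\end{itemize}
Then $X(s)-Y(s)\le10\gamma H^2\kappa$ for all $s$.
\end{lemma}

\begin{proof}
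Extend $X$ to $[-1,S]$ by linear interpolation. With $\phi(z)=\min\{1,z_+\}$, this extension is $X(t)=\sum_y\xi(y)\phi(t-y+1)$.

We first construct a non-decreasing map $\theta:\cS\to[-1,S]$ with
\begin{equation}\label{eq:time}
|Y(s)-X(\theta(s))|\le2\kappa\quad\text{for all }s .
\end{equation}
For $s\notin B$, take $\theta(s)=s$ and use (i) and (ii). For $s\in B$, let $b\ge-1$ be the largest integer below $s$ that is not in $B$, and put
\[
M(s)=\max\Big\{X(b),\ \max_{b<t\le s}Y(t)\Big\}.
\]
By (i), $X(b)\le M(s)\le\max_{[b,s]}X$. Let $\theta(s)$ be the first point of $[b,s]$ at which $X$ equals $M(s)$. Along consecutive elements of $B$, the level $M(s)$ is non-decreasing, and hence so is its first passage point. Since also $\theta(s)\in[b,s]$, the map $\theta$ is non-decreasing on all of $\cS$. By (iii), $Y(t)\le Y(s)+\kappa$ for $b\le t\le s$. By (ii), $X(b)\le Y(b)+\kappa$. Thus $Y(s)\le M(s)\le Y(s)+2\kappa$, which proves \eqref{eq:time}.

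Define a linear operator $G$ by
\[
(Gg)(y)=\sum_{s=0}^S\phi(\theta(s)-y+1)\,\big(g(s)-g(s+1)\big).
\]
For fixed $s$, the coefficient lies in $[0,1]$ and is non-increasing in $y$. Hence $\|Gg\|\le\|g\|$. For fixed $y$, it is non-decreasing in $s$. Summation by parts then writes $(Gg)(y)$ as a combination of values of $g$ with nonnegative weights of total at most 1. Hence $|Gg|_\infty\le|g|_\infty$. Finally, $\xi\cdot Gg=\sum_sX(\theta(s))(g(s)-g(s+1))$, so \eqref{eq:parts} and \eqref{eq:time} give
\begin{equation}\label{eq:G}
|\eta\cdot g-\xi\cdot Gg|\le2\kappa\|g\| .
\end{equation}

Fix $t\in\cS$, and let $f$ be the indicator of $\{0,\dots,t\}$, so that $\|f\|=|f|_\infty=1$. The equation
\[
g=\beta p(f+Gg)
\]
has a solution, since its right side is a contraction in $|\cdot|_\infty$. The solution satisfies $|g|_\infty\le\beta H$, so $|f+Gg|_\infty\le H$. The hypothesis on $p$ now gives $\|g\|\le\beta(1+\|g\|+\gamma H)$, and therefore $\|g\|\le2\gamma H^2$.

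Since $\xi=\beta\eta p$, we have $\eta\cdot g=\xi\cdot(f+Gg)$. By \eqref{eq:G},
\[
|X(t)|=|\xi\cdot f|=|\eta\cdot g-\xi\cdot Gg|\le4\gamma H^2\kappa .
\]
This bound extends to the interpolation. By \eqref{eq:time}, $X(s)-Y(s)\le8\gamma H^2\kappa+2\kappa\le10\gamma H^2\kappa$.
\end{proof}

\noindent\textbf{Step 1: Flow equations.} Fix $\pi$ and $m$. Let $x_j(s)$ be the number of requests at $s$ in run $j$. Let $u_j(s)$ be the number of records with $s_i=s$ used in that run. Then $o_j(s)=x_j[0,s]-u_j[0,s]\ge0$.

Reveal the outcome of a record only when it is used, and let $\E_{j-1}$ denote expectation given the first $j-1$ runs. Put
\[
\bar x=\sum_{j\le m}\E_{j-1}x_j,\qquad \bar u=\sum_{j\le m}\E_{j-1}u_j,\qquad \bar o(s)=\bar x[0,s]-\bar u[0,s]\ge0 .
\]
Each record is selected without looking at its outcome and is used at most once. Given the past, its outcome therefore has law $p^\pi(\cdot|s_i)$, and independently the run continues with probability $\beta$. Hence
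\begin{equation}\label{eq:flow}
\bar x=m\rho+\beta\bar u\,p^\pi,\qquad \sum_{j\le m}\E_{j-1}Z_j=(1-\beta)\,\bar u\cdot r^\pi .
\end{equation}

Let $V$ solve $V=(1-\beta)r^\pi+\beta p^\pi V$. Then $\rho\cdot V=J(\pi)$ and $|V|_\infty\le1$, and \eqref{eq:var} gives $\|V\|\le\gamma H$. By \eqref{eq:flow},
\[
(1-\beta)\,\bar u\cdot r^\pi=\bar u\cdot V-(\bar x-m\rho)\cdot V=mJ(\pi)-(\bar x-\bar u)\cdot V .
\]
Together with \eqref{eq:parts}, this yields
\begin{equation}\label{eq:bias}
\Big|\sum_{j\le m}\E_{j-1}Z_j-mJ(\pi)\Big|\le\gamma H\max_s\bar o(s).
\end{equation}

\noindent\textbf{Step 2: Concentration.} For $w\in[0,1]$, we have $e^{-w}\le1-w/2$ and $e^w\le1+2w$. Apply Markov's inequality to the resulting exponential supermartingales. For adapted $w_j\in[0,1]$, each of the inequalities
\begin{equation}\label{eq:chern}
\sum_j\E_{j-1}w_j\le2\sum_j w_j+2\Lambda,\qquad \sum_j w_j\le2\sum_j\E_{j-1}w_j+\Lambda
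\end{equation}
fails with probability at most $e^{-\Lambda}$.

Let $\ell=\lceil H\Lambda\rceil\le2H\Lambda$, so that $\beta^\ell\le e^{-\Lambda}$. All the lengths $T_j$ are at most $\ell$, except with probability $ne^{-\Lambda}$. Also $\sum_j\E(T_j-\ell)_+=nH\beta^\ell\le H$. For adapted counts $0\le W_j\le T_j$, apply \eqref{eq:chern} to $w_j=\min\{W_j,\ell\}/\ell$. Since $2\ell\Lambda+H\le\kappa$, outside the failure events we obtain
\begin{equation}\label{eq:mult}
\sum_{j\le m}\E_{j-1}W_j\le2\sum_{j\le m}W_j+\kappa,\qquad
\sum_{j\le m}W_j\le2\sum_{j\le m}\E_{j-1}W_j+\kappa .
\end{equation}

We require \eqref{eq:mult} for two families. The first is $W_j=o_j(s)$ at the states $s_i$, $s_i-1$ and $S$, of which there are at most $2n+1$. The second is $W_j=u_j(I)$ for intervals $I$, which gives at most $n^2$ distinct nonzero sequences. We also require the Azuma--Hoeffding bound
\begin{equation}\label{eq:azuma}
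\Big|\sum_{j\le m}(Z_j-\E_{j-1}Z_j)\Big|\le\sqrt{m\Lambda/2},
\end{equation}
which fails with probability at most $2e^{-\Lambda}$.

These events depend on $\pi$ only through $D_\pi$. That set is determined by $q$ actions and the positions of $q-1$ boundaries in the sorted design. A union bound over $D_\pi$ and $m$ therefore gives a total failure probability of at most
\[
3(n+1)^3\big(A(n+1)\big)^qe^{-\Lambda}\le3\alpha/4 .
\]
Assume from now on that none of the failure events occurs.

If no record starts at $s+1$, then $o_j(s)\le o_j(s+1)$. Both $\sum_jo_j(s)$ and $\bar o(s)$ therefore attain their maxima at one of the listed states. Thus
\begin{equation}\label{eq:over}
\max_s\bar o(s)\le2O_m+\kappa,\qquad O_m\le2\max_s\bar o(s)+\kappa .
\end{equation}
Part (a) follows from \eqref{eq:bias}, \eqref{eq:azuma} and the first inequality in \eqref{eq:over}.

\medskip\noindent\textbf{Step 3: The overflow is small.} Suppose that \eqref{eq:support} holds. Let $u^*=mHd^\pi$, which satisfies $u^*=m\rho+\beta u^*p^\pi$. Put $\xi=\bar x-u^*$ and $\eta=\bar u-u^*$. By \eqref{eq:flow}, $\xi=\beta\eta p^\pi$. In the notation of Lemma \ref{lem:stab}, $X-Y=\bar o\ge0$, which is condition (i).

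Let $B$ be the set of states at which no record of $D_\pi$ remains unused after $m$ runs. It includes the states that had no such record to begin with.

If $s\notin B$, a record at $s$ was available throughout, so every request at or below $s$ was served at or below $s$. Hence $\sum_{j\le m}o_j(s)=0$. Since $s$ is one of the listed states, \eqref{eq:mult} gives $\bar o(s)\le\kappa$. This is condition (ii).

If an interval $I$ lies in $B$, then $\sum_{j\le m}u_j(I)=N_\pi(I)$. By \eqref{eq:mult} and \eqref{eq:support},
\[
\eta(I)\ge\tfrac12\big(N_\pi(I)-\kappa\big)-\tfrac12N_\pi(I)-\Lambda\ge-\kappa .
\]
This is condition (iii).

The lemma gives $\max_s\bar o(s)\le10\gamma H^2\kappa$. Combining \eqref{eq:L}, \eqref{eq:bias}, \eqref{eq:azuma} and \eqref{eq:over}, we get
\[
J(\pi)-L(\pi)\le\sqrt{\frac{2\Lambda}{m}}+\frac{\gamma H\big(5\max_s\bar o(s)+3\kappa\big)}{m}
\le\sqrt{\frac{2\Lambda}{m}}+\frac{53\gamma^2H^3\kappa}{m}.
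\]
Substituting $\kappa=5H\Lambda^2$ proves part (b). \qed

\subsection*{A.3 Proof of Theorem \ref{thm:rate}}

The first inequality is Theorem \ref{thm:design}(a). If $n<4CH$, the second is trivial because $L\ge0$. Otherwise let $m=\lfloor n/(4CH)\rfloor\ge n/(8CH)$.

Write $\nu^\circ(I)=\sum_{s\in I}\nu(s,\pi^\circ(s))$. Generate the design from uniform variables on $[0,1]$, assigning consecutive subintervals to the pairs $(s,\pi^\circ(s))$ in order of $s$. An interval $I$ of states then corresponds to a subinterval of length $\nu^\circ(I)$. If this length exceeds $2/n$, the subinterval contains one with endpoints in $\{0,1/n,\dots,1\}$ and length at least $\nu^\circ(I)-2/n$.

Apply the first inequality in \eqref{eq:chern} to these grid intervals, of which there are at most $n^2$. Except with probability $n^2e^{-\Lambda}\le\alpha/4$,
\[
n\nu^\circ(I)\le2N_{\pi^\circ}(I)+2\Lambda+2\quad\text{for all }I .
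\]
Then $mHd^{\pi^\circ}(I)\le n\nu^\circ(I)/4\le N_{\pi^\circ}(I)/2+\Lambda$, so the design supports $m$ runs of $\pi^\circ$. Now use Theorem \ref{thm:design}(b) and $L(\hat\pi)\ge L(\pi^\circ)$. The two special cases follow from Proposition \ref{prop:reg}. \qed

\subsection*{A.4 Proof of Theorem \ref{thm:minimax}}

We use Assouad's method. Let $M=\lfloor A/2\rfloor$ and $\Delta=\sqrt{CHM/(108n)}$. The assumption on $n$ gives $\Delta\le1/(6M)$.

\emph{The models.} The states are $0,\dots,M+1$, and $\rho$ is uniform on $\{1,\dots,M\}$. Group the actions into $M$ consecutive pairs, and let $c(a)\in\{1,\dots,M\}$ be the pair of action $a$. If $A$ is odd, the last action duplicates the first action of pair $M$. Let $g(s)=\min\{M,\max\{1,s\}\}$, and call $a$ matched at $s$ if $c(a)=g(s)$. Put
\[
r(s,a)=\frac13\Big(2+\one\{s=0\}-\frac{|g(s)-c(a)|+g(s)}{M}\Big).
\]
Under action $a$, the state is kept with probability $\beta$. It is reset to $0$ with probability $(1-\beta)\theta_a$, and to $M+1$ otherwise. In pair $j$, the first action has $\theta_a=1/2$ and the second has $\theta_a=1/2+\sigma_j\Delta$, where $\sigma\in\{\pm1\}^M$ indexes the family.

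The rewards are non-increasing in $s$ and have increasing differences, because $-|g-c|$ does. For $y\le M$, we have $\bar F(y|s,a)=\beta\one\{s>y\}+(1-\beta)(1-\theta_a)$. Thus Assumption \ref{as:mono} holds.

\emph{The loss.} Let $V^*$ be the normalized optimal value function, and let $\Gamma=V^*(0)-V^*(M+1)\le1$. The Bellman equation reads
\[
(1+\beta)V^*(s)=\max_a\big\{r(s,a)+\beta\theta_a\Gamma\big\}+\beta V^*(M+1).
\]
Since $r(0,a)\ge r(M+1,a)+1/3$ for every $a$, we get $\Gamma\ge1/6$. An unmatched action falls short of the maximum by at least $1/(3M)-\Delta\ge\Delta$. A matched action with the smaller $\theta_a$ falls short by $\beta\Delta\Gamma\ge\Delta/12$. The better matched action is therefore optimal, and it defines a non-decreasing policy.

The loss of a policy $\pi$ is the mean of these shortfalls under $d^\pi$. Every policy has $d^\pi(j)=1/((1+\beta)M)\ge1/(2M)$ for $1\le j\le M$. Hence
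\[
J^*-J(\pi)\ge\frac{\Delta}{24M}\sum_{j=1}^M\pi(\text{a suboptimal action}\mid j).
\]

\emph{The data.} Let $\nu$ give each of the two actions of pair $g(s)$ mass $1/(CM)$ at the states $s=1,\dots,M$, and mass $1/C$ at the states $0$ and $M+1$. Put the remaining mass $1-6/C$ on state $0$ and action $0$. The optimal policy is then $C$-covered for every $\sigma$.

For at least $M/3$ pairs $j$, the second action has total mass at most $3/(CM)$. Changing $\sigma_j$ changes each row of that action by a Kullback--Leibler divergence of at most $(1-\beta)4\Delta^2/(1/4-\Delta^2)\le18\Delta^2/H$. For such a pair, the two laws of the data thus have divergence at most $54n\Delta^2/(CHM)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two signs have disjoint sets of optimal actions at state $j$. Averaged over uniform $\sigma$, the probability of a suboptimal action there is at least $1/4$. Since $M\ge A/3$, the average loss is at least $\Delta/288\ge10^{-4}\sqrt{ACH/n}$. \qed

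\subsection*{A.5 Proof of Theorem \ref{thm:rect}}

We use rewards in $[-1,1]$ and unnormalized discounted values. Passing to the scale of Section \ref{sec:model} divides differences of values by 4.

\emph{The instance.} Let $M=\lceil3n^{1/3}\rceil\le4n^{1/3}$. Conditions $0,\dots,M$ are working, and condition $M+1$ is failed and absorbing under waiting. A product waiting in working condition $j$ fails with probability $1/4$ in life $0$, and with probability $h_j=1/4+j/(4M)$ in life $1$. Otherwise it moves to $\max\{j,U\}$, where $U$ is an independent uniform draw from $\{1,\dots,M\}$. This kernel $P$ belongs to $\mathcal P$.

Waiting earns $1$ in a working condition and $-1$ after failure. Scrapping and the scrapped state earn $0$. Let $v_k\in[1,2]$ be the expected discounted working time of life $k$ when it is run to failure. Put $\delta=1/(128M)$, and let remanufacturing cost $\beta(v_1-\delta)$.

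The optimal value at $(0,1)$ is $v_1$, so remanufacturing has net value $\beta\delta>0$. It is optimal to run life $0$ to failure, remanufacture, run life $1$ to failure, and scrap. Life $0$ fails after one period with probability $1/4$, so the optimal value is at least $v_0+\delta/16$. A policy that never remanufactures earns at most $v_0$.

Let $\nu$ be the discounted state-action distribution of the optimal policy under $P$, so that $C=1$. After $t$ periods of life $1$, the condition equals a given $j\in\{1,\dots,M\}$ with probability at most $t/M$. The $\nu$-mass of $(j,1)$ is therefore at most $(1-\beta)\sum_tt\beta^t/M=1/M$.

\emph{Single changes cannot be excluded.} For $1\le j\le M$, let $P^j$ agree with $P$, except that the failure probability at $(j,1)$ is $h_j+1/(4M)$. The failure probabilities remain non-decreasing and lie in $[1/4,3/4]$, so $P^j\in\mathcal P$. The two rows have divergence at most $(4M)^{-2}\cdot16/3=1/(3M^2)$. The laws of the data under $P$ and $P^j$ thus have total variation distance at most $\sqrt{n/(6M^3)}\le1/8$.

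Under $P^j$, the set $\cU_{j1}$ omits the changed row with probability at most $1/8$. Under $P$, it therefore does so with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least $M/2$ of the changed rows are admitted. With probability at least $3/8$, this happens and all rows of $P$ are admitted too.

\emph{Rectangularity combines them.} On this event, the product set contains the kernel $P'$ that makes all the admitted changes at once. Under $P'$, the probability that life $1$ is still working after $t$ periods is no larger than under $P$, for every $t$. At $t=2$ it is smaller by at least $\frac34\cdot\frac12\cdot\frac1{4M}$. The robust value at $(0,1)$ is therefore at most $v_1-3/(128M)=v_1-3\delta$.

In the robust Bellman equation, remanufacturing then has negative value, while scrapping has value $0$. The robust policy never remanufactures, so its true value is at most $v_0$. Its worst-case value is no larger, because $P$ lies in the product set. The normalized loss is at least $\delta/64\ge2^{-15}n^{-1/3}$. \qed

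\subsection*{A.6 Proof of Proposition \ref{prop:ifr}}

Let $\ell=\lceil\log_2(8n^2)\rceil$ and $H=\ell+3$. The states form layers $0,\dots,\ell+3$, followed by one absorbing state. The layers consist of all binary strings of lengths $\ell,\ell+1,\ell+2,\ell+1,\dots,1$, respectively. States are ordered by layer and then lexicographically. The initial state is uniform on layer $0$.

A model is indexed by a bit $\sigma$ and a function $b:\{0,1\}^\ell\to\{0,1\}$. Transitions are deterministic and lead to the next layer.
\begin{itemize}
\item In layer $0$, both actions map $x$ to $(x,b(x))$.
\item In layer $1$, both actions map $(x,c)$ to $(x,c,\sigma\oplus c\oplus b(x))$.
\item In layers $2,\dots,\ell+2$, action $a$ deletes the leading digit if that digit equals $a$. Otherwise, action $0$ leads to the string of all ones and action $1$ to the string of all zeros.
\item The last layer leads to the absorbing state.
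\end{itemize}
Each action is a non-decreasing map, and hence is IFR. The reward is $0$ in the last two states of the order and $1$ elsewhere.

Let $\pi$ choose the leading digit as its action in every layer, and action $0$ in the absorbing state. It has at most two intervals per layer, and it reaches the last layer at the string $\sigma$. Its value $J_\sigma$ does not depend on $b$, and $J_0-J_1=(1-\beta)\beta^H\ge1/(4H)$.

Let $\nu$ give each layer, and the absorbing state, the same mass as $d^\pi$. Let it be uniform within layers and use the actions of $\pi$. At most two digits of any string are not uniform digits of the initial state, so $\pi$ is $4$-covered in every model.

Draw $b$ uniformly. With probability at least $1-n^22^{-\ell-1}\ge15/16$, the records in layers $0$ and $1$ involve distinct strings $x$. Given such a design, the appended digits are independent fair bits for either value of $\sigma$. The two mixture laws of the data are therefore within $1/16$ in total variation. For $\sigma=1$, we have $L\le J_1$ with probability at least $7/8$. Hence, for $\sigma=0$ and some $b$, we have $L\le J_1\le J_0-1/(4H)$ with probability at least $3/4$. \qed

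\end{document}
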